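# On the Number of Hidden Units Needed for Stable Backpropagation Through Structure

Claude

*Autonomous unpublished manuscript*

## Abstract

On sequences and trees, a small recurrent network can be designed so that backpropagated errors neither vanish nor explode. We show that no small network can do this on all directed ordered acyclic graphs (DOAGs), where substructures may be shared. We consider graphs of outdegree two and any network that computes the $n$-dimensional state of a node from the states of its children. Let $K$ bound the states and the Lipschitz constant of the derivative of the transition map. Suppose that, on every graph with at most $D$ distinct substructures, the Jacobian of each node with respect to each descendant has norm in $[1/K,K]$. For $n\le D$, the least possible $\log K$ is $\min\{D,(D/n)\log D\}$, up to constant factors and an additive $O(\log D)$. Polynomial bounds are therefore attainable exactly when $n$ is proportional to $D$, the index known as the *power pointer*.

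A second lower bound assumes neither boundedness nor smoothness. For fixed $\gamma>0$ and $n\le D^{1/3-\gamma}$, there is one distribution of graphs on which every network, with high probability, starves some node of gradient by a factor $\exp(D^{\Omega(\gamma)})$ relative to another node at the same depth. Conversely, $6D$ hyperbolic tangent units give polynomial bounds on any given collection with power pointer $D$.

## 1 Introduction

Neural networks process a data structure by applying the same transition at every node, and they are trained by backpropagation through structure, or BPTS [Goller and Küchler, 1996; Sperduti and Starita, 1997]. Frasconi, Gori & Sperduti [1997] asked how many hidden units make this training efficient. Their answer was the *power pointer*, the number of distinct substructures in the data, and they argued for it in terms of local minima. On the other classical obstacle, vanishing and exploding gradients [Hochreiter, 1991; Bengio *et al.*, 1994], they reported the view that structures are easier than sequences.

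For sequences, that obstacle has architectural remedies, such as the constant error carousel [Hochreiter and Schmidhuber, 1997] and unitary transitions [Arjovsky *et al.*, 2016]. The carousel extends to trees [Tai *et al.*, 2015]. In a general acyclic graph, however, one node may be reached by a single path and another by exponentially many. Leifert *et al.* [2016] showed that the carousel can explode on grids, and replaced sums by convex combinations. Pöppel *et al.* [2025] stabilize linear recurrences on acyclic graphs either by normalizing the transitions or by pruning them so that paths are unique. Work on over-squashing analyzes Jacobians for particular classes of message-passing networks [Di Giovanni *et al.*, 2023; Arroyo *et al.*, 2025]. None of these results decides whether *some* small network keeps the gradient under control at all nodes of all acyclic graphs. Counting paths cannot decide it, because gates can adapt to the graph and different paths can cancel.

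In this paper we prove that no such network exists among those that compute each state from the substructure below it. For networks with bounded states and smooth transitions, we determine the trade-off between width and stability, and its threshold is the power pointer, up to a constant factor. We then allow completely arbitrary transitions and show that, below roughly the cube root of the power pointer, gradients still fail on most graphs drawn from a fixed distribution. To our knowledge, these are the first architecture-independent lower bounds for this problem.

## 2 Error flow in networks for data structures

The setting has three components. Logarithms are in base two, $|\cdot|$ is the Euclidean norm of a vector, and $\|\cdot\|$ is the operator norm. The letters $c,C$ denote positive absolute constants.

- *Data structures.*

  As in [Frasconi *et al.*, 1997], we study topology alone. A *structure* is either the leaf $\bullet$ or an ordered pair $(p,q)$ of structures. The *nodes* of a structure $v$ are its distinct substructures, including $v$. Joining each pair to its components gives a DOAG with supersource $v$ in which equal substructures are stored once.¹ The *power pointer* of a collection of structures is its total number of distinct nodes.

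  Our lower bounds also hold in domains with labels or larger outdegree, since one can fix the label and use two ports.

- *Network.*

  A network with $n$ hidden units consists of an initial state $x_\bullet\in\mathbb R^n$ and a transition $F:\mathbb R^{2n}\to\mathbb R^n$, with
  $$x_{(p,q)}=F(x_p,x_q).$$
  The classical first-order network has
  $$F(\xi_1,\xi_2)=\tanh(V_1\xi_1+V_2\xi_2+w_0). \tag{1}$$
  In general $F$ may contain any number of gates, layers and weights. Only the dimension $n$ of the state is counted.

- *Error flow.*

  For $v=(p,q)$, let $A_1(v),A_2(v)$ be the two partial Jacobians of $F$ at $(x_p,x_q)$. The Jacobian $T(v,w)$ of $x_v$ with respect to $x_w$ is zero if $w$ is not a node of $v$. Otherwise
  $$T(w,w)=I,\qquad T(v,w)=A_1(v)T(p,w)+A_2(v)T(q,w)\quad(v\ne w). \tag{2}$$
  Thus $T(v,w)$ is the sum, over the paths from $v$ to $w$, of the products of the local Jacobians.

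If $a$ is the gradient of the cost with respect to the state of the supersource $v$, BPTS delivers to node $w$ the error $T(v,w)^\top a$. This vector weights the contribution of $w$ to the gradient of the weights. Equal substructures have equal states, so their errors enter that gradient only through their sum. The same quantity therefore arises whether or not the sharing is stored explicitly.

¹ A node $(p,p)$ has two parallel edges. They can be avoided by keeping two copies of each node and letting port $r$ point to copy $r$. This leaves the power pointer unchanged.

## 3 Bounds on the hidden units for stable gradients

We first ask for one network that behaves well on all structures of a given size.

**Definition 1** *A network is* $K$-stable up to $D$ *if the following conditions hold.*

1. *The states of all structures with at most $D$ nodes lie in $[-K,K]^n$, and $F$ is differentiable with $K$-Lipschitz derivative on $[-K,K]^{2n}$.*
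2. *For every structure $v$ with at most $D$ nodes and every node $w$ of $v$,*
$$1/K\le\|T(v,w)\|\le K. \tag{3}$$

*Let $K^*(n,D)$ be the infimum of such $K$ over all networks with $n$ hidden units.*

The lower bound in (3) is a weak requirement: it asks only that one direction of error reach $w$.

**Theorem 1** *Let $D\ge2$, $1\le n\le D$, and $\lambda=\min\{D,(D/n)\log D\}$. Then*
$$c\lambda-C\log D\ \le\ \log K^*(n,D)\ \le\ C\lambda .$$

**Proof:** see Appendix A. □

**Corollary 1** *For $n=n(D)\le D$, the quantity $K^*(n,D)$ is polynomially bounded in $D$ if and only if $n=\Omega(D)$. For $n=O(\log D)$, it is $2^{\Theta(D)}$.*

**Proof:** We have $\lambda=O(\log D)$ exactly when $D/n$ is bounded, and $\lambda=\Theta(D)$ when $n=O(\log D)$. □

A network (1) with initial state in $[-1,1]^n$ and polynomially bounded weights satisfies the first condition of Definition 1 with polynomial $K$. If it has $o(D)$ units, some of its Jacobians must therefore be superpolynomially small or large.

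The proof of Theorem 1 finds two substructures whose states nearly coincide, so the bad graph depends on the network. One might hope to escape through unlimited precision, nonsmooth gates, or the rarity of such collisions. The next theorem excludes all three, at the price of a smaller exponent.

**Definition 2** *A* gating *of dimension $n$ is an arbitrary assignment of real $n\times n$ matrices $A_1(v),A_2(v)$ to each structure $v\ne\bullet$. Its Jacobians are defined by (2).*

Every network trained by BPTS defines a gating, including a piecewise smooth network with any fixed convention for derivatives. A gating may use complete knowledge of the graph below each node.

**Theorem 2** *There is an absolute constant $C$ with the following property. Let $n\ge1$, $\ell\ge2$ be integers and put $D=n^3(\ell\log 2n)^C$. There is a distribution on pairs $(v,w)$, where $v$ has at most $D$ nodes and $w$ is one of them, such that for every gating of dimension $n$, with probability at least $1-1/\ell$,*
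$$|T(v,w)^\top a|\ \le\ D^2\,2^{-\ell}\,\max_u|T(v,u)^\top a|\qquad\text{for all }a\in\mathbb R^n. \tag{4}$$
*Here $u$ ranges over the nodes at the same distance from $v$ as $w$.*

**Proof:** see Appendix B. □

Taking $a$ to be a top left singular vector of $T(v,w)$ shows that (3) and (4) together force $K\ge2^{\ell/2}/D$. Moreover, (4) compares nodes of equal depth and holds for every $a$. It is unaffected by the choice of cost, by clipping the global gradient norm, or by rescaling errors according to depth.

**Corollary 2** *Fix $\gamma>0$. For large $D$ and $n\le D^{1/3-\gamma}$, there is a distribution of structures with at most $D$ nodes on which every gating of dimension $n$ satisfies (4), with factor $\exp(-D^{\gamma/C})$, with probability $1-o(1)$.*

**Proof:** Take $\ell=\lfloor D^{2\gamma/C}\rfloor$ in Theorem 2. □

Since the distribution does not depend on the network, a single training set can be bad for all weight settings at once.

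**Corollary 3** *Let $n,\ell,D$ be as in Theorem 2, with $\ell\ge4$. Consider an architecture with $n$ hidden units whose weights are stored in $M\ge1$ bits in total. There is a list of $8M$ structures, each with at most $D$ nodes, such that every weight setting satisfies (4) on at least half of them.*

**Proof:** Draw the structures independently. By Hoeffding's inequality, the conclusion fails for a given setting with probability at most $e^{-M}$. There are at most $2^M$ settings. □

The upper bound in Theorem 1 uses a specially constructed transition. For a given collection, the classical architecture is enough.

**Theorem 3** *For every collection with power pointer $D\ge2$, there is a network (1) with $6D$ hidden units and weights $O(\log D)$ such that*
$$1/8\le\|T(v,w)\|\le C\sqrt D\log D$$
*whenever $v$ is a node of the collection and $w$ is a node of $v$.*

**Proof:** see Appendix C. □

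**Example 1** Take $n=1$, $x_\bullet=0$ and $F(\xi_1,\xi_2)=\xi_1+\xi_2$. Then $T(v,w)$ is the number of paths from $v$ to $w$. For a tree written out in full with $P$ vertices, this lies between $1$ and $P$, so one unit suffices. For a DOAG with $D$ nodes it can reach $2^{D-1}$. Averaging the two children removes the explosion, but a node reached by a single path of length $h$ then has Jacobian $2^{-h}$.

**Example 2** Take $n=2$, and let $A_1,A_2$ be the rotations by $\pm\pi/3$. Every path product has norm one. Since $A_1+A_2=I$, the Jacobians in a perfect binary tree all equal $I$, despite the exponential number of paths. Cancellation thus repairs both defects of Example 1, and a lower bound has to rule it out. This particular network fails because $\|A_1-A_2\|=\sqrt3$, which the crossed ladders of Appendix A exploit.

## 4 Conclusions

Shared substructures create an obstacle to gradient flow that sequences and trees do not have. A smooth network with bounded states can be polynomially stable on all DOAGs with power pointer $D$ only if it has $\Omega(D)$ hidden units, and this many suffice. Without those assumptions, $D^{1/3-o(1)}$ units are still necessary.

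The results concern the errors propagated by BPTS. They are not lower bounds on the running time of every learning algorithm. They also require the computation at a node to depend only on the graph below it: a method that first inspects the whole graph can route errors along a spanning tree. We have not determined whether the exponent $1/3$ can be raised to $1$, or whether one graph can be bad for all gatings of small dimension.

## Appendix

Both lower bounds use a supply of small structures, which we call *tags*.

**Lemma 1** *For every $k\ge1$ there are $k^k$ structures of height $2k$, each with $2k+1$ nodes. None is a node of another.*

**Proof:** Put $c_0=\bullet$ and $c_{i+1}=(c_i,c_i)$. Given $i_1,\dots,i_k\in\{0,\dots,k-1\}$, put $d_0=c_k$ and $d_j=(d_{j-1},c_{i_j})$. The resulting structures $d_k$ are distinct and have the stated height and size. □

### A Proof of Theorem 1

**Lower bound.** We show that stability forces the states of different tags to be well separated, and then count. The counting step is the usual pigeonhole argument for space lower bounds, as in [Alon *et al.*, 1999].

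We may assume $D\ge20$. Let the network be $K$-stable up to $D$, so that $K\ge1$. Put
$$k=\lfloor D/10\rfloor,\qquad h=\lfloor\log(64nK^4)\rfloor+1,\qquad \varepsilon=\frac1{48hK^5}.$$
If $h>D/4$, the claimed bound follows at once. Assume $h\le D/4$.

Suppose that two tags $\alpha\ne\beta$ from Lemma 1 satisfy $|x_\alpha-x_\beta|\le\varepsilon$. A *ladder* starts with $p_0=\alpha$ and $q_0=\beta$. For $t=1,\dots,h$, it forms $p_t,q_t$ from $p=p_{t-1}$ and $q=q_{t-1}$ by one of four rules:

| rule | $p_t$ | $q_t$ |
|---|---|---|
| straight | $(p,p)$ | $(q,q)$ |
| crossed | $(p,q)$ | $(q,p)$ |
| left | $(p,q)$ | $(q,q)$ |
| right | $(q,p)$ | $(q,q)$ |

Always $p_t\ne q_t$, and each has at most $4k+2+2h\le D$ nodes. Paths between ladder nodes stay in the ladder, since the two tags have equal height.

Let $z_0=x_\alpha$ and $z_t=F(z_{t-1},z_{t-1})$. These are the states of the nodes $p_t$ in the all-straight ladder, so they lie in $[-K,K]^n$. Let $P_t,Q_t$ be the partial Jacobians of $F$ at $(z_{t-1},z_{t-1})$. For any ladder, let $\widehat T$ be given by (2) with $P_t,Q_t$ in place of the true local Jacobians at level $t$.

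1. *States are close to $z_t$.* For a ladder node $v$ of level $t$, put $\delta_v=z_t-x_v$. If $t\ge1$ and $v=(p,q)$, Taylor's formula gives
$$\delta_v=A_1(v)\delta_p+A_2(v)\delta_q+e_v,\qquad |e_v|\le\tfrac K2\left(|\delta_p|^2+|\delta_q|^2\right).$$
Hence $\delta_v=T(v,\beta)\delta_\beta+\sum_uT(v,u)e_u$, where $u$ runs over the ladder nodes of positive level. If $|\delta|\le2K\varepsilon$ at all lower levels, then
$$|\delta_v|\le K\varepsilon+8hK^4\varepsilon^2\le2K\varepsilon.$$
By induction this holds throughout the ladder. Each local Jacobian is therefore within $3K^2\varepsilon$ of the corresponding $P_t$ or $Q_t$.

2. *Jacobians are close to $\widehat T$.* As block matrices indexed by ladder nodes, $T=(I-A)^{-1}$ and $\widehat T=(I-\widehat A)^{-1}$, where $A,\widehat A$ hold the matrices on the edges. Thus $\widehat T-T=T(\widehat A-A)\widehat T$. There are $4h$ edges. If $H$ is the largest norm of a block of $\widehat T$, every block of $\widehat T-T$ has norm at most
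$$4h\cdot K\cdot3K^2\varepsilon\cdot H=\frac{H}{4K^2}.$$
It follows that $H\le2K$, and then that $\|\widehat T(v,w)-T(v,w)\|\le1/(2K)$.

3. *Single paths.* In a ladder of left and right rules, exactly one path joins $p_h$ to $\alpha$. Every product $M_h\cdots M_1$ with $M_t\in\{P_t,Q_t\}$ arises as $\widehat T(p_h,\alpha)$ in this way. By (3) and step 2, all $2^h$ products have norm at least $1/(2K)$.

4. *Signed sums.* In a ladder of straight and crossed rules, let $\sigma_t=1$ for a straight rule and $\sigma_t=-1$ for a crossed one. By induction, $\widehat T(\cdot,\alpha)-\widehat T(\cdot,\beta)$ takes opposite values at $p_t$ and $q_t$, and its value at $p_h$ is
$$\Pi_\sigma=(P_h+\sigma_hQ_h)\cdots(P_1+\sigma_1Q_1).$$
Hence $\|\Pi_\sigma\|\le4K$ for every sign vector $\sigma$.

Parseval's identity for uniform $\sigma$, in the Frobenius norm, now gives
$$16nK^2\ \ge\ \mathbb E\|\Pi_\sigma\|_F^2=\sum\|M_h\cdots M_1\|_F^2\ \ge\ \frac{2^h}{4K^2}.$$
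This contradicts the choice of $h$.

The $k^k$ tags therefore have states more than $\varepsilon$ apart. Cutting $[-K,K]^n$ into cubes of diameter at most $\varepsilon$ gives
$$k^k\le\left(97hK^6\sqrt n\right)^n.$$
Since $h,n\le D$, we obtain $\log K\ge c(D/n)\log D-C\log D$.

**Upper bound.** Example 1, applied to each coordinate, gives $K^*\le2^D$. To obtain $K^*\le D^{CD/n}$, we construct a gating and then realize it by a network.

Fix a total order on structures in which proper substructures come first. Let $W(v)$ consist of the $n$ largest nodes of $v$, or of all its nodes if there are fewer. Index the coordinates at $v$ by $W(v)$, leaving spare coordinates unused. For $v=(p,q)$ we have $v\in W(v)$ and $W(v)\setminus\{v\}\subseteq W(p)\cup W(q)$.

Define matrices $A_1(v),A_2(v)$ with entries $0$ and $1$ as follows. Each coordinate $u\in W(p)\cup W(q)$ is read once, from $p$ if $u\in W(p)$ and from $q$ otherwise. It is copied to coordinate $u$ if $u\in W(v)$, and is added to coordinate $v$ if not.

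1. *No vanishing.* Fix $w$, and let $z_u$ be the entry in row $u$ and column $w$ of $T(u,w)$. These are nonnegative integers, with $z_w=1$. By the copying rule, column $w$ of $T(v,w)$ is $(z_u)_{u\in W(v)}$. If $w$ is a node of $v$, this column has a positive entry. Indeed, for $v\ne w$, induction gives $z_u\ge1$ for some $u\in W(p)\cup W(q)$, and that coordinate is either retained or added to $z_v$. Hence $\|T(v,w)\|\ge1$.

2. *No explosion.* The entries of $T(v,w)$ count downward paths through coordinates. Coordinate $u$ has a unique continuation until it reaches node $u$. There it has at most $2n$ continuations, each to a coordinate smaller than all $n$ elements of $W(u)$. Each such step lowers the rank of the coordinate among the nodes of $v$ by at least $n$, so a path has at most $D/n$ of them. Hence $\|T(v,w)\|\le n(2n)^{D/n}$.

There are at most $D^{2D}$ structures with at most $D$ nodes. Give them distinct states in $[0,1]^n$ on a grid of spacing $1/Q$, where $Q=\lceil D^{2D/n}\rceil$. For each such $v=(p,q)$, put $\xi_v=(x_p,x_q)$. Let $\varphi$ be a smooth function equal to $1$ near $0$ and to $0$ on $[1,\infty)$, and set
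$$F(\xi)=\sum_v\varphi\big(3Q|\xi-\xi_v|\big)\Big(x_v+[A_1(v)\ A_2(v)](\xi-\xi_v)\Big).$$
The summands have disjoint supports. Thus $F$ produces the prescribed states and Jacobians, and its second derivative is $O(nQ^2)$. This gives $K^*\le D^{CD/n}$. □

### B Proof of Theorem 2

The proof compares a signal carried by one marked path with the interference arriving from all tags. A gating may cancel interference, so we prove a stronger statement: it stays large even if any fixed low-dimensional subspace is removed for free. Each round of the construction doubles the interference and reduces the permitted dimension only by an additive amount.

**Parameters.** Put $\varepsilon=1/(20\ell^2)$ and $N=8/\varepsilon^3$. Let $\Delta=2^h$ be the least power of two with $\Delta\ge2nN^4$, and put
$$r_0=\Delta+Nhn,\qquad R=\ell r_0/\varepsilon,\qquad g=\lceil C_0R^2\varepsilon^{-2}\log R\rceil,$$
where $C_0$ is a large absolute constant. Let $S$ be the least multiple of $R$ with $S\ge\ell g\Delta/\varepsilon$. Take $S$ tags from Lemma 1, with $k=\lceil\log S\rceil$. Give each tag $u$ a standard basis vector $e(u)\in\mathbb R^R$, using all basis vectors equally often.

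Tags have *level* $0$, and a pair of structures of level $s$ has level $s+1$. In a structure of level $s$, every path from the supersource to a tag has length $s$. A *marked structure* $x=(v,\pi)$ is such a structure together with one such path. All distributions below are on marked structures of a common level, and so have finite support.

**Signal and interference.** Fix a gating and a nonzero vector $b\in\mathbb R^n$. Let $J(x)\in\mathbb R^n$ be the product of the local Jacobians along $\pi$, applied to $b$. Define
$$Y_v=\sum_{\text{tags }u}T(v,u)\,b\,e(u)^\top,\qquad \mathcal A(x)=\{Y_v^\top a:\ a^\top J(x)=1\}.$$
The set $\mathcal A(x)$ is an affine subspace of $\mathbb R^R$, empty if $J(x)=0$. For $v=(p,q)$ of positive level, (2) gives
$$Y_v=A_1(v)Y_p+A_2(v)Y_q. \tag{5}$$

For a linear subspace $Z\subseteq\mathbb R^R$, call $x$ *$(Z,\tau)$-readable* if $\mathcal A(x)+Z$ contains a vector of length less than $\tau$. For a distribution $\mu$, let
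$$\rho(\mu;r,\tau)=\sup_{\dim Z\le r}\ \mu\{x:\ x\text{ is }(Z,\tau)\text{-readable}\}.$$

**Contexts.** A *context* $c$ consists of a position $j\in\{1,\dots,\Delta\}$ and structures for the other $\Delta-1$ positions. Let $c[x]$ be obtained by putting $x$ in position $j$, building a complete binary tree over the $\Delta$ positions, and extending the marked path to the new supersource. Let $\mu^+$ be the law of $c[x]$ when $j$ is uniform and all $\Delta$ entries are drawn independently from $\mu$.

The path from the new supersource to position $j$ has $h$ siblings, which depend only on $c$. Let $Z_c$ be the sum of the row spaces of their matrices $Y$, so that $\dim Z_c\le hn$. Let $M$ be the product of the Jacobians along this path. Then $J(c[x])=MJ(x)$. By (5), the matrix $Y$ of $c[x]$ is $MY_v$ plus a matrix with rows in $Z_c$. Consequently,
$$\mathcal A(c[x])\subseteq\mathcal A(x)+Z_c. \tag{6}$$
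The gates may depend on $x$ in any way, but $Z_c$ does not.

**Lemma 2** $\ \rho(\mu^+;r,2\tau)\le\rho(\mu;r+r_0,\tau)+2\varepsilon$.

**Proof:**² Measure lengths in $\mathbb R^R$ in units of $2\tau$. Fix $Z$ of dimension at most $r$, and let $P$ be the orthogonal projection onto $Z^\perp$.

Draw $x$ and $c$ independently as in the definition of $\mu^+$. Let $\chi(x,c)$ indicate that $c[x]$ is $(Z,1)$-readable, and put $\beta=\mathbb E\chi$. If $\chi=1$, choose $y(x,c)\in P\mathcal A(c[x])$ with $|y(x,c)|<1$. Otherwise put $y(x,c)=0$. Define
$$m(x)=\mathbb E_c\,y(x,c).$$

1. *The means lie near one small subspace.* The matrix $\mathbb E\,mm^\top$ has trace at most one. Let $Z_0$ be spanned by its top $\Delta$ eigenvectors, and let $f(x)$ be the component of $m(x)$ orthogonal to $Z_0$. Then $\Sigma=\mathbb E\,ff^\top$ has trace at most one and norm at most $1/\Delta$. Hence $\|\Sigma\|_F^2\le1/\Delta$.

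   Draw $x_1,\dots,x_\Delta$ independently from $\mu$, and let $c_j$ be the context obtained by deleting entry $j$. For uniform $j$, the pair $(x_j,c_j)$ has the law of $(x,c)$. All the marked structures $c_j[x_j]$ have the *same underlying structure*, and hence the same matrix $Y$. The $\Delta$ vectors $y(x_j,c_j)$ therefore lie in a common subspace $U$ of dimension at most $n$.

   Let $P_U$ project orthogonally onto $U$, and put $\widehat\Sigma=\Delta^{-1}\sum_jf(x_j)f(x_j)^\top$. By independence and $|f|\le1$,
   $$\mathbb E\|\widehat\Sigma\|_F^2\le1/\Delta+\|\Sigma\|_F^2\le2/\Delta.$$
   Since $|f|^2=\langle f,m\rangle$, the Cauchy–Schwarz and Jensen inequalities give
   $$\begin{aligned}
   \mathbb E|f(x)|^2&=\mathbb E\,\frac1\Delta\sum_j\langle f(x_j),y(x_j,c_j)\rangle
   \le\mathbb E\,\frac1\Delta\sum_j|P_Uf(x_j)|\\
   &\le\mathbb E\big(\operatorname{tr}P_U\widehat\Sigma\big)^{1/2}
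   \le\big(n\,\mathbb E\|\widehat\Sigma\|_F^2\big)^{1/4}
   \le(2n/\Delta)^{1/4}\le1/N.
   \end{aligned}$$

2. *A few contexts approximate the mean.* Draw contexts $c^1,\dots,c^N$ independently of one another and of $x$. Put
   $$Z'=Z+Z_0+Z_{c^1}+\dots+Z_{c^N}.$$
   This subspace has dimension at most $r+r_0$ and is independent of $x$. Let $\bar y$ and $\bar\chi$ be the averages of $y(x,c^i)$ and $\chi(x,c^i)$, and put $\eta=\bar y-m(x)+f(x)$. Given $x$, the vector $\bar y-m(x)$ has mean zero and second moment at most $1/N$. Thus $\mathbb E|\eta|^2\le2/N$, and
   $$\Pr(|\eta|\ge\varepsilon/2)\le\frac8{N\varepsilon^2}=\varepsilon.$$
   Also $\Pr(\bar\chi\ge\varepsilon)\ge\beta-\varepsilon$, because $0\le\bar\chi\le1$ and $\mathbb E\bar\chi=\beta$.

With probability at least $\beta-2\varepsilon$, both $|\eta|<\varepsilon/2$ and $\bar\chi\ge\varepsilon$. In that case $\bar y/\bar\chi$ is the average of those $y(x,c^i)$ for which $\chi=1$. By (6), it belongs to the affine space $\mathcal A(x)+Z'$. Since $m(x)-f(x)\in Z_0$, so does $\eta/\bar\chi$, whose length is less than $1/2$.

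Some fixed choice of the contexts therefore makes $x$ $(Z',1/2)$-readable with probability at least $\beta-2\varepsilon$. □

² Step 2 is Maurey's empirical method [Pisier, 1981]. Removing a few common directions in step 1 is in the spirit of the pinning lemma [Montanari, 2008].

Iterating $\mu\mapsto\mu^+$ would give exponentially large graphs, so we reuse a small stock of contexts. Draw and store $g$ independent $\Delta$-tuples from $\mu^{\otimes\Delta}$. Let $\widehat\mu$ be the law of $c[x]$ when $x$ is a fresh draw from $\mu$, and $c$ is obtained by deleting a uniform position from a uniform stored tuple.

**Lemma 3** $\ \mathbb E\,\rho(\widehat\mu;r,\tau)\le\rho(\mu^+;r,\tau)+\varepsilon$, *where the expectation is over the stored tuples.*

**Proof:** We use two standard facts.

- For $s\ge\nu$, any $s$ real polynomials of degree at most $d$ in $\nu$ variables have at most $(8eds/\nu)^\nu$ sign patterns, zero signs included [Warren, 1968; Goldberg and Jerrum, 1995].
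- If a class of events cuts out at most $\Gamma$ subsets from any $g$ points, then for $g$ independent samples the expected supremum of empirical frequency minus probability is at most $2\sqrt{2\ln\Gamma/g}$. This follows from symmetrization and Massart's lemma [Mohri *et al.*, 2018, Chapter 3].

Write $Z$ as the column space of an $R\times R$ matrix $B$. Then $x=(v,\pi)$ is not $(Z,\tau)$-readable exactly when the quadratic form
$$(a,z)\longmapsto|Y_v^\top a+Bz|^2-\tau^2\big(a^\top J(x)\big)^2$$
is positive semidefinite. A symmetric matrix is positive semidefinite exactly when, for each order, the sum of its principal minors is nonnegative. As $n\le R$, readability is determined by the signs of $2R$ polynomials of degree at most $4R$ in the entries of $B$.

Hence $\Gamma\le(64eg)^{R^2}$. For large $C_0$, the expected supremum over $Z$ in the second fact is at most $\varepsilon$.

For each stored tuple, independently choose a uniform position and replace its entry by a fresh marked structure drawn from $\mu$. This produces $g$ independent samples from $\mu^+$. Conditional on the stored tuples, their expected empirical distribution is $\widehat\mu$. Jensen's inequality, applied to the supremum over $Z$, completes the proof. □

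**The distribution.** Let $\mu_0$ be uniform on the tags, with trivial marked paths. Define $\mu_{t+1}=\widehat{\mu_t}$ for $0\le t<\ell$, storing new tuples at each round. Finally, draw $(v,\pi)$ from $\mu_\ell$ and let $w$ be the end of $\pi$. This procedure uses neither the gating nor $b$.

A sample from $\mu_t$ consists of its marked tag, the $th$ nodes above it on the marked path, and substructures of the complete trees over the stored tuples. There are $\ell g\Delta$ stored samples in all. Counting tag nodes, marked paths and inner nodes of stored trees shows that $v$ has at most
$$S(2k+1)+(\ell g\Delta+1)\ell h+\ell g\Delta$$
nodes. Up to powers of $\ell\log2n$, the parameters $\Delta$ and $R$ are of order $n$, $g$ is of order $n^2$, and $S$ is of order $n^3$. For large $C$, the number of nodes is thus at most $D$, and $16S\sqrt n\le D^2$.

The same description shows, by induction, that every tag in a stored tuple is the marked tag of some stored sample. The final tag $w$ is uniform and independent of the stored tuples. With probability at least $1-\ell g\Delta/S\ge1-\varepsilon$, it occurs in none of them. Then $\pi$ is the only path from $v$ to $w$, and
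$$J(v,\pi)=T(v,w)\,b\qquad\text{for every }b. \tag{7}$$

**Conclusion of the proof.** For a tag $u$ we have $\mathcal A(u)=\{e(u)\}$. If $u$ is $(Z,1/2)$-readable, the projection of $e(u)$ onto $Z$ has squared length greater than $3/4$. These squared lengths sum to $\dim Z$ over the $R$ basis vectors. Therefore $\rho(\mu_0;\ell r_0,1/2)\le2\varepsilon$. Lemmas 2 and 3 give, by induction,
$$\mathbb E\,\rho\big(\mu_t;(\ell-t)r_0,2^{t-1}\big)\le(3t+2)\varepsilon.$$
Take $t=\ell$. For each fixed $b\ne0$, with probability at least $1-4\ell\varepsilon$,
$$|Y_v^\top a|\ge2^{\ell-1}\,|a^\top J(v,\pi)|\qquad\text{for all }a. \tag{8}$$

Now let $b$ be standard Gaussian. By Fubini's theorem and Markov's inequality, with probability at least $1-16\ell\varepsilon$ the set of $b$ violating (8) has Gaussian measure at most $1/4$. This event and (7) hold together with probability at least $1-17\ell\varepsilon\ge1-1/\ell$. Fix such an outcome and any $a$. Each of the conditions
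$$|b|\le2\sqrt n,\qquad |a^\top T(v,w)b|\ge\tfrac14|T(v,w)^\top a|$$
fails on a set of measure at most $1/4$. Some $b$ therefore satisfies both of them and (8). For that $b$,
$$2^{\ell-3}|T(v,w)^\top a|\le|Y_v^\top a|\le2S\sqrt n\,\max_{\text{tags }u}|T(v,u)^\top a|.$$
All tags of $v$ lie at distance $\ell h$ from the supersource, so (4) follows. □

### C Proof of Theorem 3

We use six units for each node $w$ of the collection, with gain $G=C_1\log D$ for a large constant $C_1$.

Two units $e_w,b_w$ indicate, by values near $\pm1$, whether the current node equals $w$ and whether it properly contains $w$. They are initialized exactly at the leaf. At $v=(p,q)$, set $e_\bullet(v)=\tanh(-G)$ and
$$\begin{aligned}
e_{(p',q')}(v)&=\tanh\big(G[e_{p'}(p)+e_{q'}(q)-1]\big),\\
b_w(v)&=\tanh\big(G[e_w(p)+b_w(p)+e_w(q)+b_w(q)+3]\big).
\end{aligned}$$
If the inputs are within $1/8$ of their ideal values, each bracket has the correct sign and modulus at least $1/2$. By induction, all these units are within $2e^{-G}$ of their ideal values. Their local Jacobians have absolute row sums at most $16Ge^{-G}\le1$, so their perturbations do not grow in the maximum norm.

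The quantity $I_w=1+(e_w+b_w)/2$ is near $1$ at nodes containing $w$, and near $0$ elsewhere. Put
$$\gamma_1=1-I_w(p),\qquad\gamma_2=1+I_w(p)-I_w(q).$$
Each is within $4e^{-G}$ of an integer. At most one of these integers is zero. If $v$ properly contains $w$, the one belonging to the first child that contains $w$ is zero.

Write $v_1=p$ and $v_2=q$. The other four units start at zero and are defined, for $r=1,2$, by
$$o_{wr}(v)=\tanh(G\gamma_r),\qquad c_{wr}(v)=\tanh\big(G\gamma_r+s_w(v_r)\big),$$
where $s_w=\sum_r(c_{wr}-o_{wr})$. All arguments are affine in the states of the children, so the network has the form (1).

By induction, $s_w=0$ at every node. The derivatives through $\gamma_r$ therefore cancel, and
$$ds_w(v)=\sum_{r=1}^2\tanh'(G\gamma_r)\,ds_w(v_r).$$
A coefficient lies in $[1-1/D,1]$ when the corresponding integer is zero, and in $[0,1/D]$ otherwise.

A unit perturbation at any node thus produces $|ds_w|\le4(1+1/D)^D\le4e$ everywhere, and changes each unit by $O(G)$ to first order. This gives $\|T\|=O(\sqrt D\log D)$.

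For the lower bound, perturb $c_{w1}$ at node $w$ by one. All the resulting $ds_w$ are nonnegative. Following the first child that contains $w$ gives $ds_w(v)\ge(1-1/D)^D\ge1/4$. Since $|ds_w|\le2|dx|$, we obtain $\|T(v,w)\|\ge1/8$. □
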